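\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\DeclareMathOperator{\NG}{NG}
\DeclareMathOperator{\RS}{RS}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\newtheorem{tem}{Theorem}
\newtheorem{lem}[tem]{Lemma}
\newtheorem{cor}[tem]{Corollary}

\begin{document}

\title[Counting Incidences and Realization Spaces]{Counting Incidences Does Not Bound the Dimension of a Polytope's Realization Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Treating realizability as a low rank matrix completion problem suggests that a $d$-polytope with $n$ facets, $m$ vertices, and incidence relation $\mc R$ has a realization space of dimension $d(n+m)-|\mc R|$. The dimension is known to exceed this count for some polytopes, and for the complex solutions of the incidence equations the count is always a lower bound. This article constructs 4-polytopes for which the count grows linearly in $m$ while the dimension of the realization space stays bounded. More generally, for every $d\geq 4$, the dimension and the count can be prescribed independently, up to an absolute additive constant.
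\end{abstract}
\maketitle

\section{Introduction}

How many parameters does it take to specify a polytope of a given combinatorial type? For 3-polytopes, Legendre and Steinitz found the answer to be the number of edges plus 6 \cite{steinitz}. A candidate for the general answer comes from matrix completion. Consider a $d$-polytope $P$ with $n$ facets, $m$ vertices, and facet-vertex incidence $\mc R$. Dobbins showed that its centered realizations, up to linear maps, correspond to the $n\times m$ matrices of rank $d$ with entries equal to 1 on $\mc R$ and less than 1 elsewhere \cite[Theorem 1]{dobbins}. Subtracting the number of equations from the number of unknowns gives
\[ \NG(P)=d(n+m)-|\mc R|, \]
and following Robertson \cite{robertson}, he states this as the dimension of the realization space. The number is now called the natural guess.

As an equality the statement is known to fail. Rastanawi, Sinn, and Ziegler proved it for several large classes of polytopes and identified the smallest counterexamples, among them the bipyramid over a triangular prism \cite{rsz}. For neighborly cubical polytopes the natural guess can even be negative \cite[Example 3.6]{rsz}. These failures come from redundant equations, so the true dimension is larger than the guess. One could therefore hope to keep the formula as a lower bound. The bound does hold for the complex solutions of the incidence equations, and hence for any realization space that contains a smooth point of this solution set. It holds for the 24-cell, although the regular realization is a singular point \cite{rsz,bs}. We know of no earlier example where it fails.

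The main result, Theorem \ref{tem:main} in Section \ref{sec:dim}, shows that it fails by the largest possible order of magnitude, in the first dimension where it can fail at all. Every 4-polytope has $\NG(P)\leq 4m$. We construct arbitrarily large 4-polytopes with $\NG(P)\geq cm$ whose realization spaces have dimension at most $C$, for absolute constants $c,C>0$. In fact, for each $d\geq 4$, every dimension from $d(d+1)$ upward occurs together with every value of the natural guess, up to an additive constant. Corollary \ref{cor:matrix} gives the consequence for matrix completion: for these 4-polytopes, every facet-vertex matrix is a singular point of the variety of low rank completions.

Adiprasito and Ziegler were the first to construct infinitely many 4-polytopes with realization spaces of bounded dimension \cite{az}. Their polytopes have $12(j+1)$ vertices and at least $12(j-2)$ cubical facets, so their natural guess is at most 144. Richter-Gebert's universality theorem encodes arbitrary polynomial equations in 4-polytopes \cite{RG}, including equations like $x_1^2+\dots+x_k^2=0$ that have few real solutions. It does not compare the dimension with the number of incidences, and each redundant incidence in an encoding cancels one dimension of the gain. We need many real parameters to be fixed by a single equation, with little redundancy, and with a bounded number of auxiliary parameters in total.

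We get this from a planar figure consisting of two polygons, one inscribed in the other. In every realization of the figure, each angle in a long sequence is at least $\alpha$, and the ends of the figure force the average of these angles to be $\alpha$. This mechanism was suggested by the inequality of Dmitriev and Dynkin for the Brocard angle of a polygon \cite{dd}. To pass from the figure to a polytope we use Richter-Gebert's method of gluing blocks along pyramids. Our first block is a variant of his transmitters. Our second is related to his polytope $X$ and to Barnette's example of a shadow that cannot be prescribed \cite{barnette}. All properties of the blocks that we need are proved here.

Section \ref{sec:def1} defines realization spaces and polygon trees. Section \ref{sec:dim} states the main theorem, builds a 4-polytope from any polygon tree, and reduces the theorem to a planar statement. Section \ref{sec:def2} defines the planar figure, and Section \ref{sec:rigid} proves that statement. Section \ref{sec:rem} discusses what remains of the formula.

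\section{Definitions}\label{sec:def1}

The {\bf realization space} $\RS(P)\subset\mb R^{m\times d}$ of a $d$-polytope $P$ consists of the labeled vertex sets of polytopes with the same labeled face lattice as $P$. It is a semialgebraic set, and dimension is meant in that sense \cite{bcr}. For a 4-polytope,
\begin{equation}\label{eq:ng}
\NG(P)=4m-\sum_{F}(|F|-4)=4n-\sum_{v}(\deg v-4),
\end{equation}
where $|F|$ is the number of vertices of a facet $F$ and $\deg v$ is the number of facets containing a vertex $v$.

We often regard a $d$-polytope as a subset of projective space, represented by a pointed cone in $\mb R^{d+1}$. In particular, an unbounded polyhedron that contains no line is a polytope with some vertices at infinity. We write $G*\omega$ for the pyramid with base $G$ and apex $\omega$. To {\bf stack} a vertex on a facet is to add a point beyond that facet and beneath all others. This replaces the facet by the pyramids over its facets and keeps all other proper faces.

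A {\bf polygon} is a subset of the real projective plane that is a convex polygon in some affine chart. A {\bf chord} is a segment of the polygon joining two vertices, possibly an edge, and we say it {\bf points to} $p$ when its line contains $p$. The {\bf pencil} of a point $p\notin G$ is the set of chords of $G$ that point to $p$. These chords have no common endpoints, so there are at most $|G|/2$ of them, and any two determine $p$.

A polygon $G'$ is {\bf inscribed} in $G$ when $G'\subset G$ and all vertices of $G'$ are on the boundary of $G$. In this case, let $\iota(G,G')$ be the number of incident pairs formed by an edge of $G$ and a vertex of $G'$, and let $q(G,G')$ be the number of edges of $G$ that contain an edge of $G'$. Note that $\iota\leq 2|G'|$ and $q\leq |G'|$.

A {\bf polygon tree} $\mc T$ is a finite tree with at least one arc, together with the following data. Each node is a polygon. Each arc is a pair $(G,G')$ with $G'$ inscribed in $G$. Each node $G$ has at most two marked points outside $G$, called its {\bf centers}. Different nodes may be equal as polygons. When we give a polygon more than two centers, we mean that it is replaced by a path of copies of itself, with two centers on each copy except possibly the last. Let $\beta(\mc T)$ be the number of arcs plus the number of centers, and let
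\[ \NG(\mc T)=\sum_{\text{nodes }G}2|G|\;-\sum_{\text{arcs }(G,G')}\big(\iota(G,G')+q(G,G')\big)\;-\sum_{\text{centers }p}\mu(p), \]
where $\mu(p)$ is the size of the pencil of $p$.

A {\bf realization} of $\mc T$ assigns to each node $G$ a polygon $\hat G$ with the same labeled cycle of vertices, subject to two conditions.
\begin{enumerate}
\item For each arc, $\hat G'\subset \hat G$, and a vertex of $\hat G'$ is on an edge of $\hat G$ exactly when this holds for $G'$ and $G$.
\item For each center $p$ of $G$, the chords of $\hat G$ corresponding to the pencil of $p$ point to a common point $\hat p\notin\hat G$.
\end{enumerate}
A vertex shared by the two polygons of an arc is on two edges of the outer one, so it is shared in every realization. A set $X$ of vertices of a node is {\bf rigid} when, for every realization, some projective transformation sends each $x\in X$ to $\hat x$. We say $\mc T$ has at most $f$ {\bf loose vertices} when we can choose a rigid set in each node, possibly empty, so that at most $f$ vertices are left out in total.

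All constants in $O(\cdot)$ are absolute.

\section{Dimension and the Natural Guess}\label{sec:dim}

We begin with the main theorem. The term $d(d+1)$ is the dimension of the affine group, which is a trivial lower bound for $\dim\RS(P)$.

\begin{tem}\label{tem:main}
There is a constant $C$ such that, for all integers $d\geq4$, $\lambda\geq 0$, and $\kappa$, there is a $d$-polytope $P$ with
\[ \big|\dim\RS(P)-d(d+1)-\lambda\big|\leq C,\qquad \big|\NG(P)-d(d+1)-\kappa\big|\leq C, \]
and with $n+m\leq C(\lambda+|\kappa|+1)+2d$.

In particular, there are 4-polytopes with arbitrarily many vertices such that $\dim\RS(P)$ is bounded and $\NG(P)\geq cm$, for a constant $c>0$.
\end{tem}

For a 4-polytope $P$, let $V(P)$ be the variety of complex $n\times m$ matrices of rank at most 4 with entries 1 on $\mc R$. Let $V^+(P)$ consist of its real points of rank 4 with all other entries less than 1. These are the rank 4 filled 1-incidence matrices of \cite{dobbins}.

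\begin{cor}\label{cor:matrix}
There are constants $c,C>0$ and 4-polytopes $P$ with arbitrarily many vertices such that every irreducible component of $V(P)$ has dimension at least $cm$, while $\dim V^+(P)\leq C$. For these, $V^+(P)$ lies in the singular locus of $V(P)$ and is not Zariski dense in any component.
\end{cor}

\begin{proof}
Take sufficiently large polytopes from the last part of Theorem \ref{tem:main}. Matrices of rank at most 4 form an irreducible variety of dimension $4(n+m-4)$, and $V(P)$ is cut from it by $|\mc R|$ equations. So each component has dimension at least $\NG(P)-16$. By \cite[Theorem 1]{dobbins}, $V^+(P)$ is the set of facet-vertex matrices of centered realizations of $P$. This is a semialgebraic image of a subset of $\RS(P)$, so it has bounded dimension, and so does its Zariski closure. Finally, $V^+(P)$ is open among the real points of $V(P)$, and near a smooth real point these form a manifold of dimension at least $\NG(P)-16$. Hence $V^+(P)$ contains no smooth point.
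\end{proof}

Theorem \ref{tem:main} follows from the next two statements. The first turns a planar figure into a polytope. Its error terms depend on the number of polygons and not on their sizes.

\begin{tem}\label{tem:tree}
Let $\mc T$ be a polygon tree with at least one center and at most $f$ loose vertices, and let $\beta=\beta(\mc T)$. There is a 4-polytope $P$ with a tetrahedral facet and $O(\beta\max_G|G|)$ vertices and facets such that
\[ \NG(P)=\NG(\mc T)+O(\beta),\qquad \dim\RS(P)\leq 4f+O(\beta). \]
\end{tem}

The second supplies the figures, and is proved in Section \ref{sec:rigid}.

\begin{tem}\label{tem:plane}
For every even $k\geq 100$ and $\gamma\in\{1,3\}$, there is a polygon tree $\mc T_{k,\gamma}$ with at least one center, with $O(1)$ arcs, centers, and loose vertices, and with polygons of size $O(k)$, such that
\[ \NG(\mc T_{k,\gamma})=(\gamma-2)k+O(1). \]
\end{tem}

To prove Theorem \ref{tem:tree} we glue together one block for each arc and one for each center. The gluing is the connected sum of \cite{RG}, and we recall the argument.

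\begin{lem}\label{lem:glue}
Let $P_1,P_2$ be 4-polytopes with facets $F_1,F_2$ that are pyramids over projectively equivalent labeled $g$-gons. There is a 4-polytope $P$ that is the union of projective copies of $P_1$ and $P_2$ meeting in $F_1=F_2$, and whose facets are the remaining facets of these copies. Every realization of $P$ is a union of realizations of $P_1$ and $P_2$ in the same way, and
\[ \NG(P)=\NG(P_1)+\NG(P_2)-2g-10. \]
\end{lem}

\begin{proof}
Work with cones in $\mb R^5$. Choose $x_i$ beyond $F_i$ and beneath the other facets of $P_i$. The cones $F_1,F_2$ are linearly equivalent, so after a linear transformation of $P_2$ we have $F_1=F_2=F$ and $x_2=-x_1$. Every point of $P_2$ has the form $y-sx_2=y+sx_1$ with $y\in F$ and $s\geq0$. It therefore satisfies the other facet inequalities of $P_1$, strictly if $s>0$. The same holds with the indices exchanged. So the union is a pointed convex cone with the stated facets.

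In a realization of $P$, the base of $F$ is a 2-face, so the vertices of $F$ span a hyperplane. No facet contains all these vertices, so the hyperplane meets the boundary of $P$ in a 2-sphere. This sphere contains the boundary of $F$, and hence equals it. Cutting along the hyperplane gives realizations of $P_1$ and $P_2$.

Gluing identifies $g+1$ pairs of vertices and removes two facets with $g+1$ vertices each. By \eqref{eq:ng} this changes the total by $-4(g+1)+2(g-3)=-2g-10$.
\end{proof}

Call a facet a {\bf port} for a 2-face $G$ when it is a pyramid with base $G$. In the next two lemmas we use the same name for a polygon and for a 2-face that is a projective copy of it.

\begin{lem}\label{lem:arc}
Let $G'$ be inscribed in $G$. There is a 4-polytope $Q$ with $O(|G|)$ vertices and facets that has two ports for $G$, two ports for $G'$, and only three vertices outside these 2-faces, with
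\[ \NG(Q)=2|G|+2|G'|-\iota(G,G')-q(G,G')+24. \]
In every realization of $Q$, some projective isomorphism from the plane of $\hat G'$ to the plane of $\hat G$ makes the pair satisfy condition (1) for realizations of polygon trees.
\end{lem}

\begin{proof}
Choose an affine chart in which $G$ is bounded and no two distinct edge lines of $G$ or $G'$ are parallel. Let $\Pi=\conv(G\times\{0\}\cup G'\times\{1\})\subset\mb R^3$. Its 2-faces are $G$, $G'$, exactly $q$ quadrilaterals, all vertical, and some triangles. In $\mb R^4$ with coordinates $(x,y,z,t)$, consider
\[ \Pi\times\{0\}+\cone(\xi_-,\xi_+),\qquad \xi_\pm=(0,0,\pm1,1). \]
Its vertices are those of $\Pi$ and the ends of the edge $\xi_-\xi_+$ at infinity. An affine function $\varphi(x,y)+\zeta z+\tau t$ is nonnegative on it exactly when $\varphi+\zeta z\geq0$ on $\Pi$ and $\tau\geq|\zeta|$. Since $G'\subset G$, for $\zeta\geq 0$ the first condition says only that $\varphi\geq0$ on $G$. Separating the cases by the sign of $\zeta$, we find that the facets are
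\begin{itemize}
\item $\Pi$ and $G*\xi_-$,
\item $F_e=\conv(e,\,G'\cap e,\,\xi_-,\xi_+)$ for each edge $e$ of $G$, where $G'\cap e$ is taken at height 1,
\item the pyramids with apex $\xi_+$ over the upper faces of $\Pi$, which are $G'*\xi_+$ and tetrahedra.
\end{itemize}
Let $Q$ be the result of stacking a vertex $\omega$ on $\Pi$. This adds the ports $G*\omega$ and $G'*\omega$, together with $q$ pyramids over quadrilaterals and some tetrahedra. Since $\sum_e(|F_e|-4)=\iota$, equation \eqref{eq:ng} gives
\[ \NG(Q)=4(|G|+|G'|+3)-\iota-q-2(|G|-3)-2(|G'|-3), \]
as claimed.

Now take any realization, and let $\pi$ be the projection from the line $\xi_-\xi_+$ to a plane. The facets containing this edge are the $F_e$, so $\pi(Q)$ is a polygon with edges $\pi(F_e)$. The facet $\hat G*\xi_-$ does not contain $\xi_+$, so $\pi$ is an isomorphism on the plane of $\hat G$. By the facet $\hat G'*\xi_+$, the same holds for $\hat G'$. Each vertex of $\hat G$ is in two of the $F_e$, so $\pi$ sends it to a vertex of $\pi(Q)$. Both polygons have $|G|$ vertices, so $\pi(\hat G)=\pi(Q)\supset\pi(\hat G')$. A vertex of $\hat G'$ projects into $\pi(F_e)$ exactly when it belongs to $F_e$. Thus $(\pi|_{\hat G})^{-1}\circ\pi$ gives the required isomorphism.
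\end{proof}

\begin{lem}\label{lem:center}
Let $G$ be a polygon and $p\notin G$. There is a 4-polytope $Q$ with $O(|G|)$ vertices and facets that has a port for $G$ and another facet that is a tetrahedron, with
\[ \NG(Q)=2|G|-\mu(p)+O(1). \]
In every realization of $Q$, the chords of $\hat G$ corresponding to the pencil of $p$ point to a common point outside $\hat G$. A realization is determined by $\hat G$, four specified vertices, and the hyperplane of one specified facet other than the port.
\end{lem}

\begin{proof}
Choose an affine chart in which $G$ is bounded and $p$ is the horizontal direction, and write
\[ G=\{(x,y):\ y_-\leq y\leq y_+,\ l(y)\leq x\leq r(y)\} \]
with $l$ convex and $r$ concave. Let $g=|G|$, let $\mu=\mu(p)$, and let $h\leq2$ be the number of horizontal edges. Define
\[ Q_0=\{(x,y,z,t):\ y_-\leq y\leq y_+,\ \ l(y)+z\leq x\leq r(y)-z,\ \ t\geq|z|\}. \]
It has $g-h+4$ facets: one facet $F_e$ for each non-horizontal edge $e$, two facets $Y_\pm$ where $y=y_\pm$, and two facets $Z_\pm$ where $t=\pm z$. We have $Z_+\cap Z_-=G$. The face at infinity is the triangle with vertices
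\[ \eta_0=(0,0,0,1),\qquad \eta_l=(-1,0,-1,1),\qquad \eta_r=(1,0,-1,1). \]

Every finite vertex is in $Z_-$ or $Z_+$. The facet $Z_-$ is $G+\cone(\eta_l,\eta_r)$. At a vertex of $Z_+$ with $z>0$, both bounds on $x$ are tight and $y$ is the height of a vertex of $G$. So the finite vertices are those of $G$, and one more vertex $w_y$ for each such height with $l(y)<r(y)$.

The vertex $\eta_0$ is in $Y_\pm$ and all $F_e$, so it has degree $g-h+2$. The vertex $\eta_l$ is in $Y_\pm$, $Z_-$, and the $F_e$ for left edges $e$, and similarly for $\eta_r$, so their degrees sum to $g-h+6$. A unique highest or lowest vertex of $G$ has degree 5, and there are $2-h$ of these. The vertex $w_y$ has degree 5 when $y_-<y<y_+$ and $G$ has two vertices at height $y$, which happens $\mu-h$ times. All other vertices have degree 4. By \eqref{eq:ng},
\[ \NG(Q_0)=4(g-h+4)-2(g-h-2)-(2-h)-(\mu-h)=2g-\mu+18. \]
The facet $Z_-$ has $g+2$ vertices, and its 2-faces are $G$, $h$ quadrilaterals, and some triangles. Let $Q$ be the result of stacking a vertex $\omega$ on $Z_-$. This creates the port $G*\omega$ and some tetrahedra, and changes the natural guess by $4+(g-2)-(g-3)-h=5-h$.

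Now take any realization of $Q$. For a left edge $e$, the triangle $e*\eta_l$ is a face not containing $\eta_0$, so $e,\eta_l,\eta_0$ span the hyperplane of $F_e$. This hyperplane does not contain $\hat G$. Hence the plane of $\hat G$ and the plane $U$ of $\eta_0\eta_l\eta_r$ span the whole space, and they meet in a single point $\hat p$. The triangle $\eta_0\eta_l\eta_r$ is a face disjoint from $\hat G$, so $\hat p\notin\hat G$.

Let $vv'$ be a chord of the pencil at height $y$, with $v$ on the left. If it is an edge, then it lies with $U$ in the hyperplane of $Y_+$ or $Y_-$. Otherwise $v,w_y,\eta_0,\eta_l$ are in both facets $F_e$ at $v$, so they are coplanar. No three vertices of a polytope are collinear, so $v$ is in the span of $w_y,\eta_0,\eta_l$. Likewise $v'$ is in the span of $w_y,\eta_0,\eta_r$. In both cases the line $vv'$ and the plane $U$ lie in a common hyperplane. They therefore meet, and they can only meet at $\hat p$.

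Finally, $\hat G,\eta_0,\eta_l,\eta_r$ determine the hyperplanes of all $F_e$ and $Y_\pm$. With the hyperplane of $Z_+$, these determine every $w_y$. The only vertex left is $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tem:tree}]
Take a block from Lemma \ref{lem:arc} for each arc and a block from Lemma \ref{lem:center} for each center. At each node $G$, put the arcs at $G$ in any order, and glue the blocks of consecutive arcs along ports for $G$. This leaves two unused ports for $G$, where we glue the blocks of the centers of $G$. There are $\beta-1$ gluings and they connect the $\beta$ blocks, so each joins two separate polytopes and Lemma \ref{lem:glue} applies. Let $P$ be the result. It has the stated size and a tetrahedral facet, and each node of $\mc T$ appears as a 2-face.

Each block containing a node $G$ contributes $2|G|$ to $\NG(P)$, and each gluing at $G$ subtracts $2|G|+10$. There is one more block than gluing at each node, so $\NG(P)=\NG(\mc T)+O(\beta)$.

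A realization of $P$ splits into realizations of the blocks. Composing the isomorphisms of Lemma \ref{lem:arc} along the tree moves all the 2-faces $\hat G$ into one plane, and by Lemmas \ref{lem:arc} and \ref{lem:center} they form a realization of $\mc T$ there. So each rigid set appears in $\mb R^4$ as a projective image of a fixed configuration with no three points collinear, and any four of its points determine the rest.

Record four points of each chosen rigid set, or all of them if there are fewer. Also record the loose vertices, the three extra vertices of each arc block, and the four vertices and one hyperplane specified for each center block. This is an injective semialgebraic map from $\RS(P)$ to a space of dimension at most $4f+O(\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tem:main}]
First let $d=4$. Choose an even $k\geq100$ within 100 of $|\kappa-\lambda|$, and let $\gamma=3$ if $\kappa\geq\lambda$ and $\gamma=1$ otherwise. Theorems \ref{tem:tree} and \ref{tem:plane} give a 4-polytope with a tetrahedral facet, $O(k)$ vertices and facets, a realization space of dimension $O(1)$, and natural guess $\kappa-\lambda+O(1)$.

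Stacking a vertex on a tetrahedral facet adds 4 to the natural guess. It also adds 4 to the dimension. Indeed, by Lemma \ref{lem:glue}, deleting the new vertex maps the new realization space onto the old one, and the fibers are nonempty open subsets of $\mb R^4$. The new facets are tetrahedra, so we can stack $\lfloor\lambda/4\rfloor$ times, which proves the case $d=4$.

Passing from a $(d-1)$-polytope to the pyramid over it adds one vertex, one facet, and $n+m$ incidences, so it adds $2d$ to the natural guess. It also adds $2d$ to the dimension, $d$ for the hyperplane of the base and $d$ for the apex. Since $d(d+1)-(d-1)d=2d$, the general case follows. For the last part, take $\lambda=0$ and let $\kappa$ grow. Then $m=O(\kappa)$ and $4m\geq\NG(P)\geq\kappa-C$.
\end{proof}

\section{Definitions}\label{sec:def2}

We now define the trees $\mc T_{k,\gamma}$. From here on, $n$ denotes an index. Fix an even $k\geq100$, and let
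\[ \alpha=\frac{\pi}{2k},\qquad \varepsilon=\sin\alpha. \]
For an integer $c$ modulo $2k$, let $\infty_c$ be the point at infinity of the Euclidean plane in the direction of angle $c\alpha$.

The {\bf dial} $R$ is the regular $2k$-gon with vertices $v_j=(\sin2j\alpha,-\cos2j\alpha)$. Its chord $v_iv_j$ points to $\infty_{i+j}$. Let
\[ R_0=\conv(v_{-3},\dots,v_3),\qquad H=R_0+\cone\big((1,1),(-1,1)\big). \]
The polygon $H$ has the seven vertices of $R_0$ and two vertices at infinity, and $R_0$ is inscribed in both $R$ and $H$. For $|c|\leq2$, the point $\infty_c$ is outside $H$, and its pencil in $H$ contains the edge at infinity and at least two chords of $R_0$.

Let $e_n=(1,0)$ for even $n$ and $e_n=(-\sin\alpha,\cos\alpha)$ for odd $n$. These are unit vectors with $\langle e_n,e_{n+1}\rangle=-\varepsilon$. Consider any points $a_n,b_n$ and nonzero numbers $s_n$ with
\begin{equation}\label{eq:ab}
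a_{n+1}=a_n+s_ne_n,\qquad b_n=a_n+t_n(a_{n+2}-a_n),\qquad r_n=s_{n+1}/s_n.
\end{equation}
Say a point has {\bf foot} $u$ on the line $a_na_{n+1}$ when its orthogonal projection to that line is $a_n+u(a_{n+1}-a_n)$. Taking inner products with $e_n$ and $e_{n+1}$ shows that the feet of $b_n$ on $a_na_{n+1}$ and on $a_{n+1}a_{n+2}$ are respectively
\begin{equation}\label{eq:feet}
t_n-\varepsilon t_nr_n\qquad\text{and}\qquad t_n+\varepsilon(1-t_n)/r_n.
\end{equation}

We fix particular points $a_0,\dots,a_{k+1}$ and $b_0,\dots,b_{k-1}$ by setting
\[ r_n=\frac{\cos n\alpha}{\sin(n+1)\alpha},\qquad t_n=\frac{\sin n\alpha\,\sin(n+1)\alpha}{\cos\alpha}=1-\frac{\cos n\alpha\,\cos(n+1)\alpha}{\cos\alpha} \]
for $0\leq n\leq k-1$. We take $a_0=(-5,-5)$, and $s_0>0$ so small that all the points are within $1/10$ of $a_0$. The vector $a_{n+2}-a_n$ is a positive multiple of $\sin((n+1)\alpha)\,e_n+\cos(n\alpha)\,e_{n+1}$, so it has angle $(k-n)\alpha$ for even $n$ and $(n+1)\alpha$ for odd $n$. The edges of the closed path
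\[ a_0,a_1,a_3,\dots,a_{k+1},a_k,a_{k-2},\dots,a_0 \]
therefore have angles $0,2\alpha,\dots,\frac\pi2,\pi,\pi+2\alpha,\dots,\frac{3\pi}2$. So the path bounds a convex polygon, which we call the {\bf lens}. For $1\leq n\leq k-2$ the point $b_n$ is interior to the edge $a_na_{n+2}$, and $b_{k-1}=a_{k+1}$. We also set $b_k=a_{k-1}$.

With these values, the feet \eqref{eq:feet} are $\sin^2n\alpha$ and $\sin^2(n+1)\alpha$. So $b_{n-1}$ and $b_n$ have the same foot on $a_na_{n+1}$ for $1\leq n\leq k-1$, and the line $b_{n-1}b_n$ is perpendicular to $a_na_{n+1}$. This perpendicularity also holds for $n=k$, since $a_{k-1}a_{k+1}$ is vertical. Thus, for $1\leq n\leq k$, these segments point as follows.
\begin{equation}\label{eq:dir}
\begin{array}{c|cc}
 & n\text{ even} & n\text{ odd}\\ \hline
a_na_{n+1} & \infty_0 & \infty_{k+1}\\
b_{n-1}b_n & \infty_k & \infty_1
\end{array}
\end{equation}
The triangle $b_5a_6a_7$ has angle $6\alpha$ at $a_7$, and $b_5$ has foot $\sin^26\alpha$ on $a_6a_7$, so the angle at $b_5$ is right. Hence
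\begin{equation}\label{eq:start}
b_5a_7\text{ points to }\infty_6,\qquad b_5a_6\text{ points to }\infty_{k+6}.
\end{equation}

Define five more polygons by
\begin{align*}
A&=\conv(b_1,\dots,b_5,\ a_6,\dots,a_{k+1}), & B&=\conv(b_1,\dots,b_k),\\
D&=\conv(b_1,\dots,b_5,\ a_6,\dots,a_{10}), & W&=\conv(D\cup R_1),\\
R_1&=\conv(v_{k/2+j},\,v_{k+j}:\ -2\leq j\leq5).
\end{align*}
For each of $A,B,D$, the listed points are on the boundary of the lens with no three on one edge, so they are all vertices. Both $B$ and $D$ are inscribed in $A$. The polygon $R_1$ has at least two chords pointing to $\infty_c$ for each $c$ in
\[ J=\{0,\,1,\,6,\,k,\,k+1,\,k+6\}. \]

Every vertex of $D$ or $R_1$ is a vertex of $W$. For a vertex $v$ of $R_1$, the function $\langle v,\cdot\rangle$ is negative on $D$, so $v$ is its only maximum on $W$. For $D$, the inward normal of each edge other than $a_9a_{10}$ has angle in $[-8\alpha,\frac\pi2+8\alpha]$, while every vector from $D$ to the unit disk has angle in $[\frac\pi6,\frac\pi3]$. So these edges are also edges of $W$, and they cover the vertices of $D$.

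The tree $\mc T_{k,\gamma}$ consists of the path $H,R_0,R$, together with $\gamma$ separate copies of the path
\[ R_1,\ W,\ D,\ A,\ B, \]
each attached by an arc $(R,R_1)$. We call these copies the {\bf branches}. The centers are the following points $\infty_c$.
\[
\begin{array}{c|ccccc}
\text{polygon} & H & R & W & A & B\\ \hline
c & 0,\pm1,\pm2 & \pm1,\pm2 & c\in J & 0,\ k+1 & 1,\ k
\end{array}
\]
By the convention of Section \ref{sec:def1}, $R$ stands for two nodes, and $H$ and each $W$ stand for three.

\section{Rigidity of the Dial and the Lens}\label{sec:rigid}

Realizations live in the projective plane, so we first need a way to find an affine chart in which they are bounded.

\begin{lem}\label{lem:zigzag}
Let $w_0,\dots,w_j$ be distinct vertices of a polygon $G$, with $j\geq2$. Suppose the chords $w_iw_{i+1}$ point alternately to $p$ and $p'$, both outside $G$. Then $p\neq p'$, and the line $pp'$ misses the convex hull of the $w_i$ in $G$.
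\end{lem}

\begin{proof}
Consecutive chords lie on distinct lines that meet in $G$, so $p\neq p'$. If one of the chords met the line $pp'$, then its line would have two points on $pp'$ and would equal $pp'$. A neighboring chord would then also meet $pp'$ and lie on it, giving three collinear vertices. So $pp'$ misses a path in $G$ through all the $w_i$. A linear function defining $pp'$ therefore has one strict sign on the corresponding rays of the cone over $G$.
\end{proof}

\begin{lem}\label{lem:dial}
The vertex set of $R$ is rigid in $\mc T_{k,\gamma}$.
\end{lem}

\begin{proof}
Take a realization, and let $L$ be the line of the edge of $\hat H$ that corresponds to the edge at infinity. For $|c|\leq2$, let $p_c$ be the center of $\hat H$ corresponding to $\infty_c$. These five points are on $L$. For $c\neq0$, the point $p_c$ is also the corresponding center of $\hat R$, since the two pencils share two chords. Send $L$ to infinity.

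The points $\hat v_{-2},\dots,\hat v_2$ are finite and no three are collinear, so they lie on a smooth conic. Let $\Gamma$ be its affine part. After an affine transformation, $\Gamma$ is parameterized by $(\cos s,\sin s)$, $(s,s^2)$, or $(s,1/s)$. This identifies $\Gamma$ with the group $\mb R/2\pi\mb Z$, $\mb R$, or $\mb R^\times$, which we write additively. In each case the lines $xy$ and $x'y'$ through points of $\Gamma$ are parallel exactly when $x+y=x'+y'$, where $xx$ means the tangent. Shift the parameter so that $\hat v_0=0$, and let $\delta=\hat v_1$. The pencils of $p_1,p_{-1},p_0$ give
\[ \hat v_2=\delta-\hat v_{-1},\qquad \hat v_{-2}=\hat v_{-1}-\delta,\qquad \hat v_{-1}+\delta=\hat v_{-2}+\hat v_2=0. \]
So $\hat v_i=i\delta$ for $|i|\leq2$, and $p_c$ is the direction of the chords with sum $c\delta$.

Let $3\leq j\leq k$, and suppose $\hat v_i=i\delta$ for $|i|<j$. The vertex $\hat v_j$ is on the lines $\hat v_{1-j}p_1$ and $\hat v_{2-j}p_2$, which are distinct because $\hat R$ has no three collinear vertices. Both lines contain the point $j\delta$ of $\Gamma$, so $\hat v_j=j\delta$. Using $p_{-1}$ and $p_{-2}$ we get $\hat v_{-j}=-j\delta$ in the same way.

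The $2k$ vertices are distinct and $\hat v_k=\hat v_{-k}$, so $\delta$ has order $2k$. Thus $\Gamma$ is the circle, and the vertices are equally spaced on it. By Lemma \ref{lem:zigzag} applied to $\hat v_1,\hat v_0,\hat v_2,\hat v_{-1},\dots,\hat v_k,\hat v_{1-k}$, the polygon $\hat R$ misses $L$. So it is a regular $2k$-gon with its vertices labeled in cyclic order.
\end{proof}

The dial is held in place by more equations than it has coordinates. A branch has about $k$ fewer equations than coordinates, and is held in place by an inequality.

\begin{lem}\label{lem:lens}
In each branch of $\mc T_{k,\gamma}$, the vertices $a_6,\dots,a_{k+1}$ of $A$ form a rigid set, and so do the vertices $b_6,\dots,b_k$ of $B$.
\end{lem}

\begin{proof}
Take a realization. By Lemma \ref{lem:dial} we may assume $\hat R=R$. Each pencil of $W$ contains two chords of $R_1$, so the centers of $\hat W$ are still the points $\infty_c$ for $c\in J$. Hence \eqref{eq:start} holds in the realization, and \eqref{eq:dir} holds for the chords of $D$. Each of the four pencils of $A$ and $B$ contains two of the chords
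\[ a_6a_7,\ a_7a_8,\ a_8a_9,\ a_9a_{10},\qquad b_1b_2,\ b_2b_3,\ b_3b_4,\ b_4b_5 \]
of $D$. So the centers of $\hat A$ and $\hat B$ are unchanged too, and \eqref{eq:dir} holds in the realization for $6\leq n\leq k$.

For the rest of the proof we drop the hats, so all symbols refer to the realization. By Lemma \ref{lem:zigzag}, $a_6,\dots,a_{k+1}$ span a bounded convex polygon in $A$. Its edges contain $b_6,\dots,b_k$. We can therefore define $s_n,t_n,r_n$ by \eqref{eq:ab}, with $0<t_n<1$ for $6\leq n\leq k-2$ and $t_{k-1}=1$.

The points $a_n,a_{n+1},a_{n+3},a_{n+2}$ form a convex trapezoid in this order, so $s_n$ and $s_{n+2}$ have the same sign. Hence all $r_n$ have the same sign. The chord $b_{k-1}b_k=a_{k+1}a_{k-1}$ is perpendicular to $e_k$, which gives $s_k-\varepsilon s_{k-1}=0$. So $r_{k-1}=\varepsilon$, and all $r_n$ are positive.

By \eqref{eq:dir} and \eqref{eq:start}, the sides of the triangle $b_5a_6a_7$ have their original directions. In particular $b_5$ is a finite point. For $6\leq n\leq k-1$, let $u_n$ be the common foot of $b_{n-1}$ and $b_n$ on $a_na_{n+1}$. The triangle determines the first of these, and \eqref{eq:feet} determines the last:
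\begin{equation}\label{eq:ends}
u_6=\sin^26\alpha,\qquad u_{k-1}=1-\varepsilon^2=\sin^2(k-1)\alpha.
\end{equation}
For $6\leq n\leq k-2$, \eqref{eq:feet} gives
\[ u_n<t_n<u_{n+1},\qquad (u_{n+1}-t_n)(t_n-u_n)=\varepsilon^2t_n(1-t_n). \]
So we can write $u_n=\sin^2\theta_n$ for an increasing sequence of angles in $(0,\frac\pi2)$. Fix $n$, and let $u=u_n$, $u'=u_{n+1}$, and $\tau=t_n/(1-t_n)>0$. Dividing the last equation by $t_n(1-t_n)$ and using the inequality of arithmetic and geometric means, we get
\begin{align*}
\sin^2\alpha&=\big(u'-(1-u')\tau\big)\big((1-u)-u/\tau\big)\\
&=u'(1-u)+u(1-u')-uu'/\tau-(1-u)(1-u')\tau\\
&\leq u'(1-u)+u(1-u')-2\sqrt{uu'(1-u)(1-u')}\\
&=\sin^2(\theta_{n+1}-\theta_n),
\end{align*}
with equality only if $\tau=\tan\theta_n\tan\theta_{n+1}$.

Thus each of the $k-7$ differences $\theta_{n+1}-\theta_n$ is at least $\alpha$. By \eqref{eq:ends} their sum is $(k-7)\alpha$, so equality holds at every step. This gives $\theta_n=n\alpha$ and determines each $t_n$, and then $u_n=t_n-\varepsilon t_nr_n$ determines each $r_n$. The original figure is itself a realization, so these are the original values. By \eqref{eq:ab}, the points $a_6,\dots,a_{k+1},b_6,\dots,b_k$ differ from the originals by a translation and a nonzero scaling.
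\end{proof}

\begin{proof}[Proof of Theorem \ref{tem:plane}]
The numbers of nodes, arcs, and centers of $\mc T_{k,\gamma}$ do not depend on $k$. Apart from the copies of $R$, $A$, and $B$, every polygon has at most 26 vertices. By Lemmas \ref{lem:dial} and \ref{lem:lens}, each copy of $R$, $A$, or $B$ has a rigid set omitting at most five vertices. So there are $O(1)$ loose vertices.

The bounded polygons, their centers, and the arcs where they are the inscribed polygon contribute $O(1)$ to $\NG(\mc T_{k,\gamma})$. The two copies of $R$ contribute $8k$. The arc between them has $\iota=4k$ and $q=2k$, and their four pencils have sizes $k,k,k-1,k-1$. In total the dial contributes
\[ 8k-6k-(4k-2)=-2k+2. \]

In a branch, $|A|=k+1$ and $|B|=k$. Seven vertices of $B$ are vertices of $A$, and the others are interior to distinct edges of $A$. So $\iota(A,B)=k+7$ and $q(A,B)=O(1)$. By \eqref{eq:dir} and the bound $\mu\leq|G|/2$, each of the four pencils of $A$ and $B$ has size $k/2+O(1)$. A branch therefore contributes
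\[ 4k-k-2k+O(1)=k+O(1). \]
Adding these gives $\NG(\mc T_{k,\gamma})=(\gamma-2)k+O(1)$.
\end{proof}

\section{Concluding Remarks}\label{sec:rem}

Nothing here conflicts with the parameterization of realizations by matrices in \cite{dobbins}, which we used in Corollary \ref{cor:matrix}. Theorem \ref{tem:main} concerns only the step from that parameterization to a dimension. The natural guess is correct for $d\leq3$ and for the classes treated in \cite{rsz}, and it is a lower bound whenever some facet-vertex matrix is a smooth point of the variety of completions. Without such a hypothesis, for each $d\geq4$, no function of the natural guess that tends to infinity is a lower bound for the dimension, and no function of it is an upper bound.

The proof of Lemma \ref{lem:lens} shows where the missing dimensions go. Starting from $u_6$, one can vary each $t_n$ freely near its original value and solve for $r_n$ and $u_{n+1}$. Only the last condition in \eqref{eq:ends} restricts these $k-7$ parameters. Over the complex numbers it defines a hypersurface. Over the reals it asks a function to take its strict minimum, and defines a point.

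We have not tried to make the constants small, and our examples are large. It would be interesting to find the smallest polytope with $\dim\RS(P)<\NG(P)$. Our polytopes also keep a bounded number of parameters in each block, and we do not know whether projectively unique 4-polytopes can have arbitrarily large natural guess.

\end{document}
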